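\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\VR}{V_\textnormal{R}}
\newcommand{\VB}{V_\textnormal{B}}
\newcommand{\econ}{\textsf{\textup{econ}}}
\newcommand{\BHC}{\textnormal{\#\textsc{BHC}}}
\newcommand{\BIP}{\textnormal{\#\textsc{BIP}}}
\newcommand{\CS}{\textnormal{\#\textsc{Closest String}}}
\newcommand{\pbDef}[3]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
#1\\[4pt]\begin{tabular}{@{}l p{0.84\textwidth}}
Input: & #2\\ Task: & #3\end{tabular}\end{minipage}}\end{center}}

\title{The Computational Complexity of Counting Hypersphere Classifiers\\
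and Solutions of Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of labeled binary data may be separated by many hyperspheres, and
judging any one of them as an explanation calls for counting them. Finding a
separating hypersphere is known to be fixed-parameter tractable in the number
$m$ of data points, via integer programming, but that technique does not count
solutions. In this paper, we determine the parameter dependence of exact
counting, both for hypersphere classification and for binary integer programs
in general. We count the solutions $x\in\{0,1\}^n$ of $m$ linear equations with
coefficients bounded by $\Delta$ in deterministic time
$(2\Delta)^{\bigoh(m^2)}\cdot n^3\log^{\bigoh(1)}n$. We also show that the
quadratic exponent is necessary, unless cliques can be counted substantially
faster than by brute force. As a consequence, $2^{\Theta(m^2)}$ is the right
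dependence for counting separating hyperspheres and binary closest strings. Our
algorithm applies more widely: it computes any coefficient of a product of $n$
low-degree polynomials in $m$ variables, and replaces the $n^{\bigoh(m)}$ cost of
dynamic programming by $k^{\bigoh(m)}$, where $k$ is the number of distinct
factors.
\end{abstract}

\section{Introduction}

Simple classifiers are attractive in explainable Artificial Intelligence
because the classifier itself can serve as the explanation. A basic example is
hypersphere classification of binary data. We are given blue and red points in
$\{0,1\}^d$, and we seek a Hamming ball that contains the blue points and avoids
the red ones, preferably with a \emph{concise} center, i.e., one with few ones.
Eiben, Ganian, Kanj, Ordyniak and Szeider~\cite{EGKOS} mapped the parameterized
complexity of this problem. Among other results, they used integer programming
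to prove that it is fixed-parameter tractable in the number $m$ of data points.

When there are few points and many features, however, the data rarely
determines the classifier. A feature that appears in the center returned by an
algorithm may be absent from almost every other valid center, and a new point
may lie in the returned ball but in few of the others. To tell what the data
actually supports, one needs to \emph{count} the separating hyperspheres.

This exposes a limitation of integer programming as a tool for parameterized
algorithms. The standard approach merges identical features into one integer
variable and then solves a program with few variables~\cite{Lenstra} or few
constraints~\cite{EW}. Merging loses the count, because each solution of the
merged program stands for a product of binomial coefficients' worth of original
solutions. Proximity arguments~\cite{EW} lose it too, because they discard all
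solutions far from a fractional one. The natural counting algorithm is dynamic
programming over all right-hand sides, which for $n$ binary variables, $m$
equations and coefficients bounded by $\Delta$ takes time
$(n\Delta)^{\bigoh(m)}$. Our aim is to remove $m$ from the exponent of $n$, and to
find the exact price of doing so.

\smallskip\noindent\textbf{Contributions.}\quad
Our main result is that this price is $(2\Delta)^{\Theta(m^2)}$.

We begin with the lower bound. We reduce counting $t$-cliques in an $N$-vertex
graph to counting the binary solutions of
$t+\bigoh(1+\log N/\log(\Delta+1))$ equations (Theorem~\ref{thm:reduction}). Thus
$m$ equations with $0/1$ coefficients can express a clique problem whose search
space has size $2^{\Omega(m^2)}$. The reduction works modulo every prime, so it
applies even to the parity of the number of solutions. It carries over to
counting separating hyperspheres, even with only two red points.

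We then give a matching algorithm. It solves a more general problem: computing
one coefficient of $f_1^{n_1}\cdots f_k^{n_k}$, where the $f_a$ are integer
polynomials of degree at most $H$ in $m$ variables. Up to logarithmic factors
and the bit length of the coefficients, the running time is
\[
  \bigl(H(2+k/m)\bigr)^{\bigoh(m)}\cdot n^3,\qquad n=n_1+\dots+n_k
\]
(Theorem~\ref{thm:coef}). The algorithm is deterministic, uses only linear
algebra, and makes no genericity assumption on the $f_a$. It yields
fixed-parameter algorithms for counting the solutions of binary integer
programs, for counting and uniformly sampling concise separating hyperspheres,
and for several classical counting problems. Table~\ref{tab:results} lists the
resulting bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Objects counted & Meaning of $m$ & Upper bound & Excluded (Thm~\ref{thm:lower})\\
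\midrule
Binary solutions of $Ax=b$ & equations & $(2\Delta)^{\bigoh(m^2)}$ (Thm~\ref{thm:ip}) & $f(m)\Delta^{o(m^2)}$\\
\quad with $A$ a $0/1$ matrix & equations & $2^{\bigoh(m^2)}$ (Thm~\ref{thm:ip}) & $2^{o(m^2)}$\\
Concise separating centers & data points & $2^{\bigoh(m^2)}$ (Thm~\ref{thm:bhc}) & $2^{o(m^2)}$\\
Closest strings, fixed alphabet & strings & $2^{\bigoh(m^2)}$ (Cor~\ref{cor:more}) & $2^{o(m^2)}$ (binary)\\
$0/1$ tables with given margins & rows & $m^{\bigoh(m)}$ (Cor~\ref{cor:more}) & \\
Permanent & distinct rows, columns & $2^{\bigoh(m)}$ (Cor~\ref{cor:more}) & \\
\bottomrule
\end{tabular}
\caption{Parameter dependence of exact counting. Every entry is multiplied by a
polynomial in the input size whose degree is an absolute constant. The lower
bounds rely on the hypotheses stated in Section~\ref{sec:prelim}.}
\label{tab:results}
\end{table}

\smallskip\noindent\textbf{Related Work.}\quad
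Eisenbrand and Weismantel~\cite{EW} solve integer programs with $m$ equations
and bounded variables with parameter dependence $(m\Delta)^{\bigoh(m^2)}$.
Rohwedder and W\k{e}grzycki~\cite{RW} tied the question of whether this exponent
is necessary to \textsc{Closest String} and other problems. They also solved
$0/1$ programs with $k$ distinct columns with dependence $k^{\bigoh(m)}$.
Theorem~\ref{thm:coef} provides a counting counterpart of both algorithms. The
lower bound of Knop, Pilipczuk and Wrochna~\cite{KPW} for feasibility has
exponent $m\log m$, and Chen, Mao and Zhang~\cite{CMZ} recently lowered the
exponent of $\Delta$ for optimization to almost $2m$. Our lower bound shows that
no such improvement is possible for counting, assuming hypothesis (H2) below.

On the counting side, Barvinok's algorithm~\cite{Barvinok} counts lattice
points in fixed dimension, but does not attach the binomial weights needed
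here. Counting with few constraints was recently studied by Dadush, D\"urr,
Hamm, Schmidt and W\k{e}grzycki~\cite{DDHSW}. We are not aware of an earlier
algorithm for counting binary solutions in time $2^{m^{\bigoh(1)}}n^{\bigoh(1)}$,
even for $\Delta=1$.

Our algorithm draws on ideas from symbolic computation and arithmetic
geometry. For fixed $f_1,\dots,f_k$, the coefficients in question are
hypergeometric multisums, and so satisfy linear recurrences~\cite{WZ}. The
holonomic gradient method uses recurrences of this kind to evaluate normalizing
constants in statistics~\cite{OT}. Lemma~\ref{lem:walk} below is an elementary
form of Griffiths--Dwork reduction of pole order~\cite{Griffiths}. The closest
earlier work is by Harvey~\cite{Harvey}, who computes coefficients of a large
power of a \emph{single} form, and avoids degeneracy by deforming it with
$z_0^H+\dots+z_m^H$. We borrow the idea of deforming with such diagonal forms.
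One can pass from $k$ factors to a single form or multisum by introducing a
variable for each factor, and this already suggests fixed-parameter
tractability. The cost is then exponential in $k$, which for our applications is
doubly exponential in $m$. The new ingredient is Lemma~\ref{lem:injective},
which shows that the reduction closes at order $2m+2$, however large $k$ is.

\section{Preliminaries}\label{sec:prelim}

We let $\Nat=\{0,1,2,\dots\}$ and $[\ell]=\{1,\dots,\ell\}$. For an integer vector
$\alpha$, we write $|\alpha|$ for the sum of its entries and $z^\alpha$ for
$\prod_r z_r^{\alpha_r}$. The $r$-th unit vector is $\e_r$. The coefficient of
$z^\alpha$ in a polynomial $F$ is $[z^\alpha]F$; it is zero if $\alpha$ has a
negative entry. Running times count bit operations.

\paragraph{Problem Definition and Terminology.}
Let $\delta$ denote the Hamming distance. Given disjoint nonempty sets
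$\VB,\VR\subseteq\{0,1\}^d$ of blue and red points, we call $c\in\{0,1\}^d$ a
\emph{separating center} if $\max_{v\in\VB}\delta(v,c)<\min_{v\in\VR}\delta(v,c)$.
Equivalently, some ball around $c$ contains $\VB$ and avoids $\VR$.

\pbDef{\#\textsc{Binary Hypersphere Classification} (\BHC)}
{Sets $\VB,\VR\subseteq\{0,1\}^d$ with $m$ points in total, and $\econ\in\{0,\dots,d\}$.}
{Count the separating centers with at most $\econ$ ones.}

\pbDef{\#\textsc{Binary Integer Programming} (\BIP)}
{A matrix $A\in\{-\Delta,\dots,\Delta\}^{m\times n}$, where $\Delta\ge1$, and $b\in\Z^m$.}
{Count the vectors $x\in\{0,1\}^n$ with $Ax=b$.}

In \CS, we are given $m$ strings of equal length over an alphabet $\Sigma$ and a
radius, and we count the strings that are within this Hamming distance of all
of them.

\paragraph{Parameterized Complexity.}
A counting problem is \emph{fixed-parameter tractable} in a parameter $m$ if it
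can be solved in time $f(m)\cdot|I|^{\bigoh(1)}$ for a computable function $f$,
where $|I|$ is the input size. Our reductions are unconditional. We read them as
lower bounds through two hypotheses about $N$-vertex graphs.
\begin{description}
\item[(H1)] Cliques of size $\lceil3\log_2N\rceil$ cannot be counted in time $N^{o(\log N)}$.
\item[(H2)] There is no function $f$ such that $t$-cliques can be counted in time $f(t)\cdot N^{o(t)}$.
\end{description}
With high probability, $G(N,1/2)$ has no clique of size $3\log_2N$, so (H1)
follows from the Strongish Planted Clique Hypothesis~\cite{MRS}. We do not
assume the Exponential Time Hypothesis, of which a refutation has recently been
claimed (see the discussion in~\cite{DRW}).

\section{Hardness of Counting with Few Equations or Few Points}\label{sec:lower}

In this section, we show that the quadratic exponent cannot be avoided. The
core is the following reduction.

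\begin{theorem}\label{thm:reduction}
Let $G$ be an $N$-vertex graph, let $V_1,\dots,V_t\subseteq V(G)$ with $t\le N$,
and let $\kappa$ be the number of tuples in $V_1\times\dots\times V_t$ whose
entries are pairwise adjacent. Let $p$ be a prime and $1\le\Delta\le N$. Then
$\kappa\bmod p$ can be computed in time $(Np)^{\bigoh(1)}$ from the answers
modulo $p$ to $(Np)^{\bigoh(1)}$ instances of \BIP. These instances can be
constructed in the same time, their matrices have entries in
$\{0,\dots,\Delta\}$, and their number $m$ of equations satisfies
\[
 t\le m\le t+4\bigl\lceil \log(4N^3p)/\log(\Delta+1)\bigr\rceil .
\]
\end{theorem}

A direct encoding would spend an equation on each of the $\binom t2$ adjacency
tests. We instead use one equation per clique vertex. The vertex is chosen by
the variable that marks this equation in the generating function, and the
adjacency tests become columns.

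\begin{proof}
Let $V(G)=\{0,\dots,N-1\}$, and let $q\le4N^3p$ be the least power of $p$
exceeding $4N^3$. We construct the field $\F_q$, a generator $\omega$ of
$\F_q^*$, and a table of discrete logarithms by brute force.

\emph{Step 1: a sum over the field.}
Let $\xi_v=\omega^{v+2Nv^2}$. The exponent $(u+v)+2N(u^2+v^2)$ of $\xi_u\xi_v$ is
less than $q-1$, and $u+v<2N$. Hence $\xi_u\xi_v$ determines $u+v$ and $u^2+v^2$,
and therefore the multiset $\{u,v\}$; this is the usual Sidon set encoding. Put
$X_r=\{\xi_v\mid v\in V_r\}$ and $Y=\{\xi_u\xi_v\mid uv\in E(G)\}$. For
$S\subseteq\F_q^*$, the polynomial
\[
 \chi_S(y)=\prod_{c\in\F_q^*\setminus S}(1-y/c)^{q-1}
\]
equals $1$ on $S$ and $0$ on $\F_q^*\setminus S$. Consequently,
\[
 \Phi(z)=\prod_{r\in[t]}\chi_{X_r}(z_r)\prod_{1\le r<s\le t}\chi_Y(z_rz_s)
 \qquad\text{satisfies}\qquad
 \sum_{z\in(\F_q^*)^t}\Phi(z)=\kappa\quad\text{in }\F_q .
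\]

\emph{Step 2: a single coefficient.}
The sum of $y^j$ over $y\in\F_q^*$ is $-1$ if $q-1$ divides $j$, and $0$
otherwise. Thus $(-1)^t\kappa$ is the sum of the coefficients of those monomials
of $\Phi$ in which all exponents are divisible by $q-1$. Let $D=(q-1)(q^2-1)$.
The degree of $\Phi$ in each variable is at most $t(q-1)^2\le D$. Over $\F_q$ we
have
\[
 \psi(y):=\prod_{c\in\F_q^*}(1-cy)^{q^2-1}=(1-y^{q-1})^{q^2-1}
 =1+y^{q-1}+y^{2(q-1)}+\dots+y^{D},
\]
and therefore
\[
 (-1)^t\kappa=[z_1^D\cdots z_t^D]\ \Phi(z)\,\psi(z_1)\cdots\psi(z_t).
\]
By its definition, the polynomial on the right is a product
$\prod_{i=1}^{n}(1+\omega^{\lambda_i}z^{a_i})$ of $n=q^{\bigoh(1)}$ binomials, with
$a_i\in\{0,1\}^t$ and $0\le\lambda_i<q$. Expanding it gives
$(-1)^t\kappa=\sum_{j=0}^{nq}\omega^jN_j$, where $N_j$ is the number of
$x\in\{0,1\}^n$ with
\begin{equation}\label{eq:big}
 \sum_ix_ia_i=(D,\dots,D)\qquad\text{and}\qquad\sum_i\lambda_ix_i=j .
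\end{equation}
It remains to obtain each $N_j$ modulo $p$.

\emph{Step 3: small coefficients.}
Only the last equation of \eqref{eq:big} has large coefficients. We split it
into digits with carries, as is standard (see, e.g., \cite{KPW,RW}). Let
$T=\lceil\log q/\log(\Delta+1)\rceil$, and let $\lambda_{i,0},\dots,\lambda_{i,T-1}$
be the digits of $\lambda_i$ in base $\Delta+1$. Let $j_0,\dots,j_{T-2}$ be the
lowest digits of $j$, and let $j_{T-1}=\lfloor j/(\Delta+1)^{T-1}\rfloor$. Then
$\sum_i\lambda_ix_i=j$ if and only if there are integers $y_0,\dots,y_{T-2}$ such
that, with $y_{-1}=y_{T-1}=0$,
\begin{equation}\label{eq:carry}
 \sum_i\lambda_{i,h}x_i+y_{h-1}=j_h+(\Delta+1)y_h\qquad(0\le h<T).
\end{equation}
The carries $y_h$ are then unique, and $0\le y_h\le n$ by induction on $h$.

Let $Q\ge n$ be least such that $Q+1$ is a power of $p$. For each $h\le T-2$, we
introduce four groups of $Q$ new binary variables, and write
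$y_h,y_h',y_h'',y_h'''$ for their sums. We add the three equations
$y_h+y_h'=Q$, $y_h+y_h''=Q$ and $y_h+y_h'''=Q$, and rewrite \eqref{eq:carry} for
this $h$ as
\[
 \sum_i\lambda_{i,h}x_i+y_{h-1}+\Delta y_h'+y_h''=j_h+(\Delta+1)Q .
\]
The resulting system has $t+4T-3$ equations, with coefficients in
$\{0,\dots,\Delta\}$. Each solution of \eqref{eq:big} extends to exactly
$\prod_h\binom{Q}{y_h}^4$ solutions of it, and there are no others. Since
$(1-y)^Q=1+y+\dots+y^Q$ over $\F_p$, we have $\binom Q{y_h}\equiv\pm1\pmod p$. So
the number of solutions is congruent to $N_j$ modulo $p$.
\end{proof}

Next, we pass from equations to data points. The proof combines a doubling
gadget from~\cite{RW} with the two extra coordinates used in the NP-hardness
proof of~\cite{EGKOS}, and keeps track of the number of solutions.

\begin{lemma}\label{lem:transfer}
An instance of \BIP\ with a $0/1$ matrix of size $m\times n$ reduces in polynomial
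time to at most $n+1$ instances of \BHC, each with two red and
$\bigoh(m+\log n)$ blue points. It also reduces to at most $n+1$ instances of
binary \CS\ with $\bigoh(m+\log n)$ strings.
\end{lemma}

\begin{proof}
We count the solutions with $w$ ones separately for each $w\in\{0,\dots,n\}$. Add
the equation $\sum_ix_i=w$. Then add $|2w-n|$ new variables and one equation
that forces them all to be $0$ if $2w>n$, and all to be $1$ if $2w<n$. After
renaming, we may assume that $n$ is even and that every solution has exactly
$n/2$ ones.

Substitute $s_i=2x_i-1\in\{-1,1\}$. Each equation becomes $a\cdot s=b'$ with
$a\in\{0,1\}^n$. We may assume $|b'|\le n$, since otherwise there is no solution.
Let $J=\lceil\log_2n\rceil$, and introduce variables $\sigma_i,\tau_i\in\{-1,1\}$
for $i\in[2^J]$. Add the equation $\sigma_1+\tau_1=0$ and, for $0\le j<J$, the
equations
\[
 \sum_{2^j<i\le2^{j+1}}\sigma_i+\sum_{i\le2^j}\tau_i=0,\qquad
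 \sum_{2^j<i\le2^{j+1}}\tau_i+\sum_{i\le2^j}\sigma_i=0 .
\]
By induction on $j$, these hold if and only if there is $\eta\in\{-1,1\}$ with
$\sigma_i=\eta$ and $\tau_i=-\eta$ for all $i$. Replace each $a\cdot s=b'$ by
$a\cdot s+\sum_{i\le b'}\tau_i=0$ if $b'\ge0$, and by
$a\cdot s+\sum_{i\le-b'}\sigma_i=0$ otherwise. Either equation says that
$a\cdot(\eta s)=b'$. We obtain a homogeneous system with a $0/1$ matrix, in an
even number $d$ of $\pm1$ variables, with exactly twice as many solutions as
before. The entries of every solution sum to zero, so we may add the all-one row.

Let $W\subseteq\{0,1\}^d$ consist of the rows of this system and their
complements. Identify $c\in\{0,1\}^d$ with the vector $s$ given by $s_i=2c_i-1$.
Then $\delta(v,c)=d/2-v\cdot s+\frac12\sum_is_i$. As the all-one row is present,
$s$ is a solution if and only if $\delta(v,c)=d/2$ for all $v\in W$. As $W$ is
closed under complement, this is equivalent to $\delta(v,c)\le d/2$ for all
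$v\in W$. This proves the claim for \CS.

For \BHC, let $\VB=\{(v,0,1)\mid v\in W\}$, $\VR=\{0^{d+2},1^{d+2}\}$ and
$\econ=d+2$. Every center is within distance $d/2+1$ of a red point. Hence a
separating center is within distance $d/2$ of every blue point. Considering a
complementary pair in $W$, we see that it has the form $(c,0,1)$, and then $c$
is a solution. Conversely, if $c$ is a solution, then $(c,0,1)$ has distance
$d/2$ from each blue point and $d/2+1$ from each red point.
\end{proof}

\begin{theorem}\label{thm:lower}
Under \textup{(H1)}, none of the following can be solved in time
$2^{o(m^2)}\cdot|I|^{\bigoh(1)}$: \BIP\ with a $0/1$ matrix, \BHC\ with two red
points, and binary \CS. Under \textup{(H2)}, there is no function $f$ such that
\BIP\ can be solved in time $f(m)\cdot\Delta^{o(m^2)}\cdot|I|^{\bigoh(1)}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:reduction} with $V_1=\dots=V_t=V(G)$, so that $\kappa\le N^t$
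is $t!$ times the number of $t$-cliques. By Chebyshev's bound, the primes up to
$\bigoh(t\log N)$ have product larger than $N^t$. The Chinese Remainder Theorem
therefore recovers $\kappa$ from $N^{\bigoh(1)}$ instances of size $N^{\bigoh(1)}$.

For the first claim, take $t=\lceil3\log_2N\rceil$ and $\Delta=1$. Then
$m=\bigoh(\log N)$, and this remains true after applying
Lemma~\ref{lem:transfer}. The total time would be $N^{o(\log N)}$. For the second
claim, take $\Delta=\lceil N^{1/t}\rceil\le2N^{1/t}$. Then $m=\Theta(t)$ and
$\Delta^{o(m^2)}\le2^{o(t^2)}N^{o(t)}$.
\end{proof}

\section{A Recurrence-Based Algorithm for Coefficient Extraction}\label{sec:algo}

All our upper bounds follow from the next theorem, whose proof occupies this
section.

\begin{theorem}\label{thm:coef}
Let $f_1,\dots,f_k\in\Z[z_1,\dots,z_m]$ have total degree at most $H$, where
$H\ge1$, and coefficients of at most $B$ bits. Let $n_1,\dots,n_k\in\Nat$ have sum
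$n\ge2$, and let $b\in\Nat^m$. Then $[z^b]\,f_1^{n_1}\cdots f_k^{n_k}$ can be
computed deterministically in time
\[
 \Lambda^{\bigoh(m)}\cdot n^3\cdot(B+\log n)^{\bigoh(1)},
 \qquad\text{where }\Lambda=H(2+k/m).
\]
\end{theorem}

We first homogenize with a new variable $z_0$, so that each
$f_a=\sum_\gamma f_{a,\gamma}z^\gamma$ is a form of degree $H$ in $z_0,\dots,z_m$. We
extend $b$ by $b_0=Hn-(b_1+\dots+b_m)$. If $b_0<0$, the answer is zero.

The exponent vectors $\beta\in\Nat^{m+1}$ with $|\beta|=Hn$ form a simplex, and
dynamic programming would visit all of it. We instead walk along a single path
from the corner $Hn\,\e_0$ to $b$. At each point of the path we keep a
\emph{record}, whose number of entries does not depend on $n$, and which contains
enough information to take the next step.

We begin by defining the records. For $\mu\in\Nat^k$, let
\[
 F_\mu=\prod_{a\in[k]}\frac{n_a!}{(n_a-\mu_a)!}\,f_a^{\,n_a-\mu_a}
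\]
if $\mu_a\le n_a$ for all $a$, and let $F_\mu=0$ otherwise. For all $\mu\in\Nat^k$,
$a\in[k]$ and $r\in\{0,\dots,m\}$, the definition and the product rule give
\[
 f_a\,F_{\mu+\e_a}=(n_a-\mu_a)\,F_\mu,\qquad
 \sum_{a\in[k]}z_r\frac{\partial f_a}{\partial z_r}\,F_{\mu+\e_a}
   =z_r\frac{\partial F_\mu}{\partial z_r}.
\]
For $\alpha\in\Z^{m+1}$, put $u_\beta(\mu,\alpha)=[z^{\beta-\alpha}]F_\mu$. Comparing
coefficients of $z^{\beta-\alpha}$ in the two identities yields
\begin{align}
 \sum_\gamma f_{a,\gamma}\,u_\beta(\mu+\e_a,\alpha+\gamma)
   &=(n_a-\mu_a)\,u_\beta(\mu,\alpha), \label{eq:factor}\\
 \sum_{a\in[k]}\sum_\gamma\gamma_r\,f_{a,\gamma}\,u_\beta(\mu+\e_a,\alpha+\gamma)
   &=(\beta_r-\alpha_r)\,u_\beta(\mu,\alpha). \label{eq:variable}
\end{align}
Define \emph{level} $j$ to be the index set
\[
 I_j=\{(\mu,\alpha)\in\Nat^k\times\Nat^{m+1}\mid |\mu|=j,\ |\alpha|=Hj\},
\]
and let $L=2m+2$. The record at $\beta$ consists of the values of $u_\beta$ on
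$I_0\cup\dots\cup I_{L-1}$. In particular, the record at $b$ contains the answer
$u_b(0,0)$. Since $m\le L\le4m$, we have
\begin{equation}\label{eq:size}
 \sum_{j\le L}|I_j|\le\binom{k+L}{L}\binom{HL+m}{m}
 \le\bigl(3(1+k/m)\bigr)^{4m}\bigl(3(1+4H)\bigr)^m=\Lambda^{\bigoh(m)} .
\end{equation}

Consider equations \eqref{eq:factor} and \eqref{eq:variable} for all
$(\mu,\alpha)\in I_{L-1}$, all $a$ and all $r$. Their right-hand sides are
determined by the record. Their left-hand sides are linear in the values on
$I_L$. We denote the matrix of these left-hand sides, whose columns are indexed
by $I_L$, by $M(f)$. It depends linearly on $f=(f_1,\dots,f_k)$, and it depends
neither on $\beta$ nor on $n_1,\dots,n_k$.

\begin{lemma}[one step]\label{lem:walk}
Suppose that $M(f)$ has full column rank, and that we are given a nonsingular
$|I_L|\times|I_L|$ submatrix together with its adjugate and determinant. Let
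$\beta\in\Nat^{m+1}$ and $r\in[m]$. Then the record at $\beta'=\beta+\e_r-\e_0$ can be
computed from the record at $\beta$ with $\Lambda^{\bigoh(m)}$ arithmetic operations.
\end{lemma}

\begin{proof}
The values of $u_\beta$ on $I_L$ solve a linear system with matrix $M(f)$ and known
right-hand side. The solution is unique, and we compute it using the given
submatrix. We now know $u_\beta$ on all levels up to $L$.

Let $(\mu,\alpha)\in I_j$ with $j<L$. By definition,
$u_{\beta'}(\mu,\alpha)=u_\beta(\mu,\alpha^*)$, where $\alpha^*=\alpha-\e_r+\e_0$. If
$\alpha_r\ge1$, then $(\mu,\alpha^*)\in I_j$ and the value is known. Otherwise
$\alpha^*_r=-1$, and \eqref{eq:variable} gives
\[
 u_\beta(\mu,\alpha^*)=\frac1{\beta_r+1}\sum_{a\in[k]}\ \sum_{\gamma:\,\gamma_r\ge1}
 \gamma_r\,f_{a,\gamma}\,u_\beta(\mu+\e_a,\alpha^*+\gamma).
\]
Because $\gamma_r\ge1$, the vector $\alpha^*+\gamma$ is nonnegative. So every index on
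the right lies in $I_{j+1}$, and all these values are known.
\end{proof}

The rank condition can fail for the polynomials that arise from integer
programs. We now exhibit one tuple for which it holds. For $a\in[k]$, let
\[
 g_a=z_0^H+a\,z_1^H+a^2z_2^H+\dots+a^mz_m^H .
\]

\begin{lemma}[full rank]\label{lem:injective}
The matrix $M(g)$ has full column rank.
\end{lemma}

\begin{proof}
Every square submatrix of $(a^r)_{a\in[k],\,0\le r\le m}$ is nonsingular. Indeed, by
Descartes' rule of signs, a nonzero real polynomial with at most $j$ monomials
has fewer than $j$ positive roots.

Suppose that $u\colon I_L\to\mathbb{Q}$ is a nonzero vector in the kernel of $M(g)$.
Written out, this means that for every $(\mu',\alpha')\in I_{L-1}$,
\begin{align}
 \sum_{r=0}^m a^r\,u(\mu'+\e_a,\alpha'+H\e_r)&=0\qquad\text{for each }a\in[k],\label{eq:row}\\
 \sum_{a=1}^k a^r\,u(\mu'+\e_a,\alpha'+H\e_r)&=0\qquad\text{for each }r\in\{0,\dots,m\}.\label{eq:col}
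\end{align}
Define the \emph{spread} of $(\mu,\alpha)\in I_L$ as $|S|+|R|$, where
$S=\{a\mid\mu_a\ge1\}$ and $R=\{r\mid\alpha_r\ge H\}$. Choose $(\mu,\alpha)$ of maximum
spread subject to $u(\mu,\alpha)\ne0$. We distinguish two cases.

\emph{Case 1: $|S|\ge|R|$.} The $m+1$ entries of $\alpha$ sum to $2H(m+1)$, so there
is an $s$ with $\alpha_s\ge2H$. For each $a\in S$, apply \eqref{eq:row} with
$\mu'=\mu-\e_a$ and $\alpha'=\alpha-H\e_s$. This gives
\[
 \sum_{r=0}^m a^r\,u(\mu,\alpha-H\e_s+H\e_r)=0\qquad(a\in S).
\]
For $r\notin R$, the index $(\mu,\alpha-H\e_s+H\e_r)$ has larger spread, because
$\alpha_s-H\ge H$. Hence these terms vanish. The remaining $|R|$ values of $u$ satisfy
a homogeneous system with matrix $(a^r)_{a\in S,\,r\in R}$, which has rank $|R|$. So
they are all zero, and taking $r=s$ gives $u(\mu,\alpha)=0$, a contradiction.

\emph{Case 2: $|S|<|R|$.} Now $|S|\le m<|\mu|$, so there is a $c$ with $\mu_c\ge2$. For
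each $r\in R$, apply \eqref{eq:col} with $\mu'=\mu-\e_c$ and $\alpha'=\alpha-H\e_r$. This
gives
\[
 \sum_{a=1}^k a^r\,u(\mu-\e_c+\e_a,\alpha)=0\qquad(r\in R).
\]
For $a\notin S$, the index $(\mu-\e_c+\e_a,\alpha)$ has larger spread, because
$\mu_c-1\ge1$. Hence these terms vanish. The remaining $|S|$ values of $u$ satisfy a
homogeneous system of rank $|S|$. So they are all zero, and taking $a=c$ again
gives $u(\mu,\alpha)=0$.
\end{proof}

We can now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
Consider the tuples $f+\varepsilon g$. By linearity,
$M(f+\varepsilon g)=M(f)+\varepsilon M(g)$. Using Lemma~\ref{lem:injective} and
Gaussian elimination, we find $|I_L|$ rows on which $M(g)$ is nonsingular. The
determinant of $M(f+\varepsilon g)$ on these rows is a polynomial in $\varepsilon$ of
degree exactly $|I_L|$. Let $K=n+|I_L|$. By testing each of $0,1,\dots,K$, we find
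$n+1$ values of $\varepsilon$ for which this determinant is nonzero.

Fix such a value, and define the records with $f+\varepsilon g$ in place of $f$. At
the corner $\beta=Hn\,\e_0$, the vector $\beta-\alpha$ has a negative entry unless
$\alpha_1=\dots=\alpha_m=0$. In the remaining case, $u_\beta(\mu,\alpha)$ is the value of
$F_\mu$ at $(1,0,\dots,0)$, which we compute from its product formula. This gives
the initial record. After $b_1+\dots+b_m\le Hn$ applications of
Lemma~\ref{lem:walk}, we have the record at $b$, and with it the value
\[
 C(\varepsilon)=[z^b]\prod_{a\in[k]}(f_a+\varepsilon g_a)^{n_a}.
\]
The function $C$ is a polynomial of degree at most $n$. So the $n+1$ values
determine the answer $C(0)$ by Lagrange interpolation.

It remains to bound the running time. Note that $k,m,H\le\Lambda^{m}$. Call an
integer \emph{short} if it has $\Lambda^{\bigoh(m)}(B+\log n)$ bits. By \eqref{eq:size}
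and Hadamard's inequality, the coefficients of $f+\varepsilon g$, the determinants,
and the entries of the adjugates are short. Each value of $u_\beta$ on a level up
to $L$ is an integer of absolute value at most $n^LP^n$, where $P\ge1$ bounds the
sum of the absolute values of the coefficients of each $f_a+\varepsilon g_a$. It
therefore has $n\Lambda^{\bigoh(m)}(B+\log n)$ bits. Each operation in
Lemma~\ref{lem:walk} adds two integers of this length, or multiplies or exactly
divides one by a short integer. There are $n+1$ walks of at most $Hn$ steps, so
the walks fit within the stated bound, as do the initial records. Finally, the
denominators of the Lagrange coefficients divide $K!$, so the interpolation also
fits within the bound using schoolbook arithmetic.
\end{proof}

To handle inequalities, we also need sums of coefficients.

\begin{corollary}\label{cor:sums}
In the setting of Theorem~\ref{thm:coef}, let $F=f_1^{n_1}\cdots f_k^{n_k}$. The sum of
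$[z^\beta]F$ over all $\beta\in\Nat^m$ with $\beta\le b$ coordinatewise can be computed in
time $\Lambda^{\bigoh(m)}(nB)^{\bigoh(1)}$.
\end{corollary}

\begin{proof}
We may assume that $b_r\le Hn$ for all $r$. Consider the polynomial
\[
 \varphi(\nu)=\sum_{\beta\le b}\bigl([z^\beta]F\bigr)\prod_{r\in[m]}(-1)^{b_r-\beta_r}\binom{\nu}{b_r-\beta_r}.
\]
It has degree at most $mHn$, and $\varphi(-1)$ is the desired sum. For $\nu\in\Nat$, we
have $\varphi(\nu)=[z^b]\,F\prod_r(1-z_r)^\nu$, which Theorem~\ref{thm:coef} computes
with $k+m$ factors. We evaluate $\varphi$ at $0,\dots,mHn$ and interpolate.
\end{proof}

\section{Fixed-Parameter Algorithms for Counting}\label{sec:apps}

We first match the lower bound for integer programs.

\begin{theorem}\label{thm:ip}
\BIP\ can be solved in time $(2\Delta)^{\bigoh(m^2)}\cdot n^3\log^{\bigoh(1)}n$. More
generally, given bounds $u_1,\dots,u_n\in[U]$, the integer solutions of $Ax=b$ with
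$0\le x_i\le u_i$ can be counted in time
$(2\Delta)^{\bigoh(m^2)}U^{\bigoh(m)}\cdot n^3\log^{\bigoh(1)}n$.
\end{theorem}

\begin{proof}
Write the $i$-th column of $A$ as $a_i^+-a_i^-$, where $a_i^+,a_i^-\in\Nat^m$ have
disjoint supports. The number of solutions is
\[
 \bigl[z^{\,b+\sum_iu_ia_i^-}\bigr]\ \prod_{i\in[n]}\ \sum_{x=0}^{u_i}z^{\,xa_i^++(u_i-x)a_i^-}.
\]
There are at most $U(2\Delta+1)^m$ distinct factors, each of degree at most
$m\Delta U$. The claim follows from Theorem~\ref{thm:coef}.
\end{proof}

We now return to hypersphere classification.

\begin{theorem}\label{thm:bhc}
\BHC\ can be solved in time $2^{\bigoh(m^2)}\cdot d^{\bigoh(1)}$. The same holds if the
values of some coordinates of the center are prescribed.
\end{theorem}

\begin{proof}
We use a variable $z_v$ for each data point $v$, and one further variable $z_*$.
For $i\in[d]$ and $\chi\in\{0,1\}$, let
\[
 w_{i,\chi}=z_*^{\chi}\prod_{v\in\VB:\,v_i\ne\chi}z_v\prod_{v\in\VR:\,v_i=\chi}z_v ,
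 \qquad\text{and let}\qquad F=\prod_{i\in[d]}(w_{i,0}+w_{i,1}).
\]
If coordinate $i$ is prescribed, we keep only the corresponding term of the $i$-th
factor. Each admissible center $c$ contributes one monomial to $F$. In it, the
exponent of $z_*$ is the number of ones in $c$, and the exponent of $z_v$ is
$\delta(v,c)$ if $v$ is blue and $d-\delta(v,c)$ if $v$ is red. There are at most
$3\cdot2^m$ distinct factors, each of degree at most $m+1$.

Let $Z(r,r')$ be the number of admissible centers with at most $\econ$ ones that are
at distance at most $r$ from all blue points and at least $r'$ from all red points.
It is zero if $r'>d$. Otherwise it is a sum of coefficients of $F$ of the form
treated in Corollary~\ref{cor:sums}, and can be computed in time
$2^{\bigoh(m^2)}d^{\bigoh(1)}$. The difference $Z(r,r+1)-Z(r,r+2)$ counts those
separating centers whose nearest red point is at distance exactly $r+1$. Summing
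over $r=0,\dots,d-1$ gives the answer.
\end{proof}

This answers the questions raised in the introduction. By prescribing one
coordinate, we obtain the exact fraction of concise separating centers that use a
given feature. By prescribing the coordinates one after another, we can sample
such a center exactly uniformly, with the same bound on the expected time. Moreover,
$\sum_rZ(r,r+1)$ counts separating hyperspheres as pairs of a center and a radius.
Repeating this computation with a new point added to $\VB$ gives the exact fraction
of them that contain the point.

We close with three further applications of Section~\ref{sec:algo}.

\begin{corollary}\label{cor:more}
Up to a factor $|I|^{\bigoh(1)}$, the following running times can be achieved for $m\ge2$.
\begin{enumerate}
\item \CS\ can be solved in time $\min\{|\Sigma|,m\}^{\bigoh(m^2)}$.
\item The $0/1$ matrices with $m$ rows and prescribed row and column sums can be
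counted in time $m^{\bigoh(m)}$.
\item The permanent of an integer matrix with at most $m$ distinct rows and at most
$m$ distinct columns can be computed in time $2^{\bigoh(m)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, let $s_1,\dots,s_m$ be the strings and assume $|\Sigma|\ge2$.
Position $i$ contributes the factor
$\sum_{\sigma\in\Sigma}\prod_{r:\,s_r[i]\ne\sigma}z_r$. This factor depends only on the
partition of $[m]$ induced by the letters at position $i$. So there are at most
$\min\{|\Sigma|,m\}^m$ distinct factors, and Corollary~\ref{cor:sums} applies with $H=m$.

For the second claim, a column with sum $j$ contributes the $j$-th elementary
symmetric polynomial in $z_1,\dots,z_m$, and the row sums specify the coefficient.
Theorem~\ref{thm:coef} applies with $k\le m+1$ and $H=m$.

For the third claim, suppose that row type $a$ occurs $n_a$ times, that column type
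$r$ occurs $b_r$ times, and that their common entry is $c_{a,r}$. The permanent equals
$\prod_rb_r!\cdot[z^b]\prod_a(\sum_rc_{a,r}z_r)^{n_a}$, and Theorem~\ref{thm:coef} applies
with $k\le m$ and $H=1$.
\end{proof}

\section{Concluding Remarks}

We have shown that exact counting is fixed-parameter tractable for hypersphere
classification with few data points, and for binary integer programs with few
equations and small coefficients. Under the hypotheses (H1) and (H2), our
parameter dependence is optimal up to the constant in the exponent. Since
Theorem~\ref{thm:coef} only needs a generating function with few distinct factors, we
expect it to provide counting versions of other fixed-parameter algorithms that
group objects into types and then solve an integer program.

Our lower bounds rely on cancellation in finite fields. They therefore say nothing
about deciding feasibility or about approximate counting. We have also not tried to
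optimize the cubic dependence on $n$ in Theorem~\ref{thm:ip}. The answer has at most
$n+1$ bits, and it would be interesting to know whether near-linear time is possible
with the same parameter dependence.

\end{document}
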